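# Few Candidates Suffice: Polynomial-Time Decoding for Structured Prediction with Sketched Output Kernels

Claude

*Autonomous unpublished manuscript*

**Abstract.** Surrogate kernel methods predict a structured object by regression in a feature space, followed by a pre-image search over an exponentially large set. Their risk bounds assume an exact search, while implementations scan a candidate list that carries no guarantee. We show that an output sketch determines a valid list of polynomial size. The result holds for a Gaussian output kernel of fixed bandwidth $\sigma$, on any set of binary vectors defined by constraints on at most $w$ coordinates each. This covers label sets, hierarchies, matchings, rankings and partitions. The list is the same for all test inputs, and the bound on its size is independent of the output dimension. Its cost in risk is at most proportional to the reconstruction error of the sketch, so sketched kernel regression attains its known learning rate in polynomial time, decoding included. The degree of the polynomial is of order $\sigma^2\log w$ for $\sigma\ge1$, up to logarithms of $\sigma$. We prove that this is necessary for every candidate list and, under the randomized Exponential Time Hypothesis, for every learning algorithm.

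## 1 INTRODUCTION

Many prediction tasks have outputs such as tag sets, rankings or segmentations, which are far too numerous to list. Surrogate kernel methods embed these outputs in a Hilbert space, learn the conditional mean of the embedding, and decode the result into an output (Cortes et al., 2005; Brouard et al., 2016). A comparison inequality converts any regression bound into a bound on the task risk (Ciliberto et al., 2020).

El Ahmad et al. (2024a) made this approach scalable by sketching the input and output kernels. Their estimator, SISOKR, lowers the cost of training and the cost of scoring one output. It leaves open how many outputs must be scored. Their learning rate concerns an exact search over the output space, whereas their multi-label experiments search only the training outputs. That shortcut can leave a constant excess risk at every sample size.

Other treatments of the pre-image problem do not close this gap. Learned decoders (Bakır et al., 2003) have no optimality guarantee, and branch and bound (Giguère et al., 2015) has no polynomial time bound. Provable methods for related maximization problems take at least quasi-polynomial time at the inverse-polynomial accuracy that a learning rate requires (Lee et al., 2021; Bakshi et al., 2024).

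We show that the outputs retained by a sketch also tell us where to search. Our contributions are the following.

- From $m$ outputs we construct $\mathrm{poly}(m)$ candidates, for any fixed bandwidth and any output space with constraints of bounded arity.
- We prove that the candidates contain the Bayes prediction whenever the sketched space approximates the conditional mean embedding. SISOKR then keeps its learning rate with a polynomial-time decoder.
- For pairwise constraints, we prove that every function in the sketched space attains its supremum norm on the candidates.
- We give nearly matching lower bounds, in both the bandwidth and the arity.

**Notations.** Vectors in $\{0,1\}^L$ are identified with subsets of $[L]=\{1,\dots,L\}$. We write $\triangle$ for symmetric difference and $d(y,z)=|y\triangle z|$. For weights $u$, $u(T)=\sum_{j\in T}u_j$. Logarithms are natural unless a base is shown.

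## 2 BACKGROUND

**Structured prediction with a kernel-induced loss.** Let $\mathcal Y\subseteq\{0,1\}^L$ carry a kernel $k$ with $k(y,y)=1$ and feature map $\psi:\mathcal Y\to\mathcal H$. We view $g\in\mathcal H$ as the function $g(y)=\langle g,\psi(y)\rangle$, so that $|g(y)|\le\|g\|$. The risk of $f:\mathcal X\to\mathcal Y$ is $\mathcal R(f)=\mathbb E\|\psi(y)-\psi(f(x))\|^2$.

A *mean embedding* is a vector $h=\mathbb E_{z\sim P}\,\psi(z)$, for a distribution $P$ on $\mathcal Y$. Write $h_{\max}=\max_{\mathcal Y}h$. With $h_x^*=\mathbb E[\psi(y)\mid x]$, the Bayes prediction $f^*(x)$ maximizes $h^*_x$, and

$$\mathcal R(f)-\mathcal R(f^*)=2\,\mathbb E_x\big[(h^*_x)_{\max}-h^*_x(f(x))\big].\tag{1}$$

A surrogate method estimates $h_x^*$ by some $g_x$ and predicts a maximizer of $g_x$, called a pre-image.

**Output sketching.** Given distinct outputs $z_1,\dots,z_m\in\mathcal Y$, called *landmarks*, let

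$$\mathcal H_Z=\mathrm{span}\{\psi(z_1),\dots,\psi(z_m)\},$$

with orthogonal projector $P_Z$. SISOKR takes its values in $\mathcal H_Z$, where the landmarks are the training outputs whose column in the output sketching matrix is nonzero. Thus $m$ is at most the sample size $n$, and at most the sketch size under sub-sampling. Unsketched ridge regression and deep sketched regression (El Ahmad et al., 2024b) also predict in such a space. Their coefficients can have either sign.

**Candidate sets.** In practice $g_x$ is maximized over a set $\mathcal Y_c\subseteq\mathcal Y$. The training outputs are not a valid choice in general. Take $\mathcal Y=\{0,1\}^L$ and $k=a^{d}$ with $0<a<1$, and let $y$ be a uniformly random singleton, independent of $x$. Then $h^*(\emptyset)=a$, while each singleton has value at most $a^2+1/L$. Predicting a training output therefore costs at least $2(a-a^2-1/L)$, whatever $n$ is.

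## 3 QUORUM CANDIDATE SETS

We make two assumptions throughout.

**Assumption 1 (Gaussian output kernel).** $k(y,z)=\exp(-\|y-z\|^2/2\sigma^2)=a^{d(y,z)}$, where $a=e^{-1/(2\sigma^2)}$.

We set $\kappa=\min(1-a,1/2)$, so that $1/\kappa\le 2+2\sigma^2$.

**Assumption 2 (Bounded arity).** $\mathcal Y$ is the solution set of a given list of constraints, each involving at most $w$ coordinates, where $w\ge2$.

A coordinate may appear in any number of constraints. Here are some examples.

- $w=2$: unconstrained label sets, label sets consistent with a hierarchy, matchings (not necessarily perfect), and non-crossing sets of spans.
- $w=3$: rankings, partial orders and partitions, encoded by their pairwise relations. For rankings, $k$ is the Mallows kernel (Jiao and Vert, 2015).
- $w=q$: one-hot sequences or segmentations over $q$ letters, with forbidden pairs of neighbours.

**Quorums.** Fix integers $r,s\ge1$ and a landmark $o$, called the *anchor*. Put $D_i=z_i\triangle o$, and call $i$ *near* if $|D_i|\le2s$.

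**Definition 1.** A set $W\subseteq[L]$ with $|W|\le s$ is a *quorum* at $o$ if there is a probability distribution on the near indices under which $\Pr(j\in D_i)\ge1/r$ for every $j\in W$.

By the minimax theorem, this is equivalent to the following condition:

$$\text{for all }u\in\mathbb R_+^W,\text{ some near }i\text{ has }u(D_i\cap W)\ge u(W)/r.\tag{2}$$

**Repairs.** The vector $o\triangle W$ may be infeasible, so we apply a recursive procedure $\mathrm{Repair}(U)$, starting from $U=W$.

1. If $o\triangle U\in\mathcal Y$, output it and stop.
2. Otherwise, if $|U|<s$, take the first violated constraint. Call $\mathrm{Repair}(U\cup\{j\})$ for each of its coordinates $j\notin U$.

The candidate set $\mathcal Y_c$ consists of all outputs obtained from all anchors and all their quorums. Unless stated otherwise, we use

$$r=\Big\lceil\frac2\kappa\log\frac4\kappa\Big\rceil,\qquad s=r\lceil\log_2(2m)\rceil.\tag{3}$$

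**Proposition 1 (Size and construction).** For any $r,s\ge1$,

$$|\mathcal Y_c|\le m^{r+1}(41r^2w)^s.$$

The set is computed deterministically in time equal to this bound times a polynomial in $m,r,s,L$ and the size of the constraint list. With the choice (3) and $\tau=2+\sigma^2$,

$$|\mathcal Y_c|\le(2m)^{C\tau\log(\tau)\log(\tau w)}$$

for an absolute constant $C$.

The proof is in Appendix B. Table 1 compares the available choices.

*Table 1: Candidate sets at fixed $\sigma$ and $w$.*

| Candidates | Size | Keeps the learning rate |
|---|---|---|
| All outputs | up to $2^L$ | yes |
| Training outputs | $n$ | no |
| Hamming balls of radius $s$ around the landmarks | $mL^{O(\log m)}$ | yes |
| Repaired quorums | $m^{O(1)}$ | yes |

## 4 THEORETICAL ANALYSIS

We first show that the candidates contain the Bayes prediction. We then treat arbitrary signed expansions and derive learning rates.

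**Bayes predictions.** The following theorem is our main result.

**Theorem 1 (The candidates contain the Bayes prediction).** Let $h$ be any mean embedding with

$$\|(I-P_Z)h\|\le\frac\kappa8\,h_{\max}.$$

Then every maximizer of $h$ over $\mathcal Y$ belongs to $\mathcal Y_c$. Moreover, for every distribution on $\mathcal X\times\mathcal Y$,

$$\min_{f:\mathcal X\to\mathcal Y_c}\mathcal R(f)-\mathcal R(f^*)\le\frac{16}{\kappa}\,\mathbb E_y\|(I-P_Z)\psi(y)\|.\tag{4}$$

*Proof sketch.* Gaussian Gram matrices on the cube are polynomially well conditioned, so a maximizer $y^*$ lies within distance $s$ of some anchor. Tilt the output distribution by $k(y^*,\cdot)$. Among the coordinates where $y^*$ differs from the anchor, let $W$ collect those on which at least half of the tilted mass agrees with $y^*$. Optimality makes $y^*$ a minimal repair of $W$. If $W$ were not a quorum, a test vector of norm at most one would correlate with $h$ and nearly vanish on all landmarks. This would place $h$ far from $\mathcal H_Z$. See Appendix C. ∎

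The landmarks need not be sampled from the conditional distribution, nor lie in its support. Only their linear span matters. The expectation in (4) is at most the sketching reconstruction error bounded by El Ahmad et al. (2024a, Theorem 2), and it involves only the output marginal. Structured prediction thus reduces to a cost-sensitive problem with $\mathrm{poly}(m)$ classes, selected without looking at the inputs.

**Remark 1 (Nonnegative weights).** Nearest neighbours and output kernel trees (Geurts et al., 2006) predict convex combinations of landmark features. For these, $r=4$ and $s=\lceil\kappa^{-1}\log(4m)\rceil$ suffice to capture every exact pre-image (Appendix C). The number of candidates is then $(2m)^{O((1+\sigma^2)\log w)}$.

**Exact pre-images.** For pairwise constraints, we need no closeness to a mean embedding.

**Theorem 2 (Signed expansions).** Suppose $w=2$. For every nonzero $g\in\mathcal H_Z$, every maximizer of $|g|$ over $\mathcal Y$ belongs to $\mathcal Y_c$. In particular, the polytope $\mathrm{conv}\{\pm P_Z\psi(y):y\in\mathcal Y\}$ has at most $2|\mathcal Y_c|$ vertices.

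*Proof sketch.* Expand $\psi(y^*)$ over the subsets of a generating set of changes from the anchor, ordered by decreasing weight. A first-passage argument shows that the subsets which are sparse in some prefix contribute at most $(1-\kappa/2)|g(y^*)|$. The remaining contribution requires a near landmark that is dense in every prefix, which gives (2). See Appendix D. ∎

**Remark 2 (The absolute value is needed).** Maximizing $g$ itself is NP-hard on $\{0,1\}^L$, for every fixed rational $a$. Indeed,

$$k(y,z)=a^{|y|+|z|}\prod_{j\in z}\big(1+(a^{-2}-1)y_j\big),$$

so the landmarks of size at most two span all functions $a^{|y|}F(y)$ with $F$ quadratic. For $F(y)=\mathrm{cut}(y)-K+1/2$, the maximum is positive exactly when a given graph has a cut with at least $K$ edges. By Theorem 2, hard instances have $\max g<-\min g$. The next proof shows that this case is statistically harmless.

**Learning rates with polynomial-time decoding.** We use the following result of El Ahmad et al. (2024a, proof of Corollary 1). Assume that $h_x^*$ is a Hilbert–Schmidt image of the input feature. Assume that each of the two kernels is bounded, with feature map $\varphi$ and covariance operator $\Sigma$ satisfying

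$$\mathrm{Tr}\,\Sigma^{\gamma}<\infty,\qquad \varphi\otimes\varphi\preceq\mathrm{const}\cdot\Sigma^{1-\mu}\ \text{ almost surely},$$

for its own exponents $\gamma,\mu\in[0,1]$. Use sub-Gaussian sketches with parameter $\nu$ and size $\gtrsim\max(\nu^2n^{(\gamma+\mu)/(1+\gamma)},\nu^4\log(1/\delta))$. Let $\bar\gamma$ be the larger of the two exponents $\gamma$. Then, for $\delta\le1/e$ and $n$ large enough, SISOKR satisfies with probability $1-\delta$

$$\mathbb E_x\big[\|\tilde h_x-h_x^*\|^2\big]^{1/2}\lesssim\log(4/\delta)\,n^{-\frac{1-\bar\gamma}{2(1+\bar\gamma)}}.\tag{5}$$

**Corollary 1 (Learning rates).** Let $x\mapsto g_x\in\mathcal H_Z$ be any estimator, and let $f_c(x)$ maximize $g_x$ over $\mathcal Y_c$. Then

$$\mathcal R(f_c)-\mathcal R(f^*)\le\frac{16}\kappa\,\mathbb E_x\|g_x-h_x^*\|.$$

If $w=2$, the factor $16/\kappa$ can be replaced by $4$. In particular, for fixed $\sigma$ and $w$, SISOKR has excess risk of order (5) with training and prediction in polynomial time.

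*Proof.* Fix $x$, and write $g=g_x$, $h=h^*_x$ and $\eta=\|g-h\|$. Note that $\|(I-P_Z)h\|\le\eta$.

If $\eta\le\kappa h_{\max}/8$, Theorem 1 puts a maximizer $y^*$ of $h$ in $\mathcal Y_c$. Hence $h(f_c(x))\ge g(y^*)-\eta\ge h_{\max}-2\eta$. Otherwise, since $h\ge0$, we have $h_{\max}-h(f_c(x))\le h_{\max}<8\eta/\kappa$.

Now let $w=2$. If $\max g\ge-\min g$, Theorem 2 makes $f_c(x)$ an exact pre-image, so the gap is at most $2\eta$. If not, $\max g<-\min g\le\eta$, so $h_{\max}\le2\eta$. In all cases (1) concludes. ∎

## 5 LOWER BOUNDS

Let $\mathcal Y_{\ell,w}$ be the set of one-hot encoded words of length $\ell$ over $w$ letters. It has $L=\ell w$ coordinates and satisfies Assumption 2. Both results below are proved in Appendix E.

**Theorem 3 (Candidate sets).** There is a set of at most

$$m_\ell=17\,\ell^3w\,\kappa^{-2}e^{2\ell/\sigma^2}$$

landmarks in $\mathcal Y_{\ell,w}$ with the following property. Each of the $w^\ell$ outputs is the unique maximizer of some mean embedding supported on the landmarks, with a margin larger than $m_\ell^{-1/2}$.

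For fixed $\sigma$ and $w$, a candidate set therefore needs $m_\ell^{(1/2-o(1))\sigma^2\log w}$ elements as $\ell\to\infty$, even if an error $m_\ell^{-1/2}$ is allowed. For $\sigma\ge1$, the exponent in Remark 1 is optimal up to a constant. The exponent in Proposition 1 is optimal up to a factor $O(\log^2(2+\sigma))$.

Assumption 2 cannot be dropped either. Taking $w=2^\ell$ gives $L\le m_\ell$ and forces $m_\ell^{\Omega(\log m_\ell)}$ candidates at any fixed bandwidth. This applies to spanning trees, since $\mathcal Y_{\ell,w}$ is the set of spanning trees of a path with parallel edges.

The same exponent limits methods that use no candidates. The randomized Exponential Time Hypothesis, after Impagliazzo and Paturi (2001), states that for some $c_0>0$ no bounded-error algorithm solves 3-SAT on $N$ variables in time $2^{c_0N}\mathrm{poly}(N)$.

**Theorem 4 (Arbitrary learners).** Under this hypothesis there is $c>0$ such that the following holds for every $w\ge2$ and every $\sigma$ with $a$ rational. No algorithm, given i.i.d. outputs from an unknown distribution on $\mathcal Y_{\ell,w}$, returns with probability $2/3$ a prediction of excess risk at most $\varepsilon$ in time $\mathrm{poly}(L)\,\varepsilon^{-c\sigma^2\log w}$.

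This problem has no input variable. For $\sigma\ge1$, applying Remark 1 to $O(\varepsilon^{-2})$ samples solves it in time $\mathrm{poly}(L)\,\varepsilon^{-O(\sigma^2\log w)}$.

## 6 CONCLUSION

For Gaussian output kernels of fixed bandwidth and constraints of bounded arity, sketching the feature space reduces the output space to polynomially many candidates. The known learning rates are then attained by a polynomial-time predictor.

These are complexity results. The worst-case exponent is too large for direct use, and wide bandwidths are provably hard. We do not cover Tanimoto kernels, and we do not know whether Theorem 2 extends to $w\ge3$.

## A PRELIMINARY RESULTS

Let $e_0,e_1\in\mathbb R^2$ be unit vectors with $\langle e_0,e_1\rangle=a$. We realize the feature map on the whole cube as $\psi(y)=\bigotimes_j e_{y_j}$. The output RKHS embeds isometrically in this tensor space.

Replacing every $y$ by $y\triangle o$ preserves distances and arities. Once an anchor is chosen, we may therefore assume $o=\emptyset$, so that $D_i=z_i$.

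**Lemma 1 (Conditioning).** Let $A=(4/\kappa)^{\log_2m}$. Every $g=\sum_i\alpha_i\psi(z_i)$ satisfies $\|\alpha\|_1\le A\max_i|g(z_i)|$.

*Proof.* Let $\zeta=1+\log_2(1/\kappa)$. We prove by induction on $L$ that every expansion on at most $m$ distinct points of the cube satisfies

$$\|g\|^2\ge m^{-\zeta}\|\alpha\|_2^2.\tag{6}$$

This is clear for $L=0$. For $L\ge1$, we may assume that there are exactly $m$ points. Split on the last coordinate, so that $g=g_0\otimes e_0+g_1\otimes e_1$. Let $\alpha^0,\alpha^1$ be the coefficient vectors of $g_0,g_1$, indexed by $\{0,1\}^{L-1}$. They involve $t_0m$ and $t_1m$ points, where $t_0+t_1=1$.

If $t_0t_1=0$, the induction hypothesis applies directly. Otherwise, apply it to the three terms of

$$\|g\|^2=(1-a)\big(\|g_0\|^2+\|g_1\|^2\big)+a\|g_0+g_1\|^2.$$

This gives

$$m^\zeta\|g\|^2-\|\alpha\|_2^2\ge(1-a)\sum_{b=0}^1(t_b^{-\zeta}-1)\|\alpha^b\|_2^2+2a\langle\alpha^0,\alpha^1\rangle.$$

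Since $\zeta\ge1$, we have $t^{-\zeta}-1\ge t^{-\zeta}(1-t)$ on $(0,1)$. Hence

$$(t_0^{-\zeta}-1)(t_1^{-\zeta}-1)\ge(t_0t_1)^{1-\zeta}\ge4^{\zeta-1}=\kappa^{-2}.$$

By the AM–GM inequality and $1-a\ge\kappa$, the first term is at least $2\|\alpha^0\|_2\|\alpha^1\|_2$. This proves (6). Finally,

$$m^{-\zeta-1}\|\alpha\|_1^2\le\|g\|^2=\sum_i\alpha_ig(z_i)\le\|\alpha\|_1\max_i|g(z_i)|,$$

and $m^{\zeta+1}=A$. ∎

The choice (3) gives $a^r\le e^{-\kappa r}\le(\kappa/4)^2$. Together with $\kappa\le1/2$, it yields

$$r\ge\frac4\kappa,\qquad\Big(1-\frac\kappa2\Big)^r\le\frac\kappa4,\qquad Aa^s\le\frac{\kappa^2}{16}\le\frac{\kappa}{32}.\tag{7}$$

**Test vectors.** Let $B_1,\dots,B_t$ be disjoint nonempty subsets of $S\subseteq[L]$, called blocks. On block $l$, put

$$f_l^0=e_0^{\otimes B_l},\qquad f_l^1=e_1^{\otimes B_l},\qquad a_l=a^{|B_l|},\qquad\xi_l=f_l^1-a_lf_l^0.$$

For $T\subseteq[t]$, obtain $\phi_T$ from $\psi(S)$ by replacing the factor $f_l^1$ with $\xi_l$ if $l\in T$, and with $a_lf_l^0$ if $l\notin T$. Then $\psi(S)=\sum_T\phi_T$.

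**Lemma 2 (Thinning).** Let $\mathcal G$ be a family of subsets of $[t]$, and let $\phi=\sum_{T\in\mathcal G}\phi_T$. Then $\|\phi\|\le1$. If $z$ either contains or misses each block, then

$$\phi(z)=k(S,z)\Pr(\mathbf T_z\in\mathcal G).$$

Here the random set $\mathbf T_z$ retains each element $l$ of $\{l:B_l\subseteq z\}$ independently with probability $1-a_l^2$.

*Proof.* Since $\xi_l\perp f_l^0$, the vectors $\phi_T$ are orthogonal. Their sum is a unit vector, so $\|\phi\|\le1$.

If $B_l\subseteq z$, the block contributes a factor $1$ to $k(S,z)$. The vectors $\xi_l$ and $a_lf_l^0$ have inner products $1-a_l^2$ and $a_l^2$ with $f_l^1$.

If $B_l\cap z=\emptyset$, the block contributes a factor $a_l$. The same two vectors have inner products $0$ and $a_l$ with $f_l^0$.

Multiplying over the tensor factors gives $\phi_T(z)=k(S,z)\Pr(\mathbf T_z=T)$. ∎

**Lemma 3 (Minimal repairs are found).** Let the anchor be $\emptyset$, let $S\in\mathcal Y$ have $|S|\le s$, and let $W\subseteq S$ be a quorum. If no $U\in\mathcal Y$ satisfies $W\subseteq U\subsetneq S$, then $S\in\mathcal Y_c$.

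*Proof.* Suppose Repair is called on $U$ with $W\subseteq U\subsetneq S$. Then $|U|<s$, and $U$ violates a constraint. Since $S$ satisfies that constraint, it involves some $j\in S\setminus U$. So Repair is called on $U\cup\{j\}\subseteq S$. By induction it reaches $S$ and outputs it. ∎

## B SIZE OF THE CANDIDATE SET

**Lemma 4 (Counting quorums).** At each anchor, and for each $t\le s$, the number $N$ of quorums of size $t$ is at most $m^r(e^3r^2)^s$.

*Proof.* Assume $N\ge1$. Write each such quorum as $W=(j_1<\dots<j_t)$. Among the quorums of size $t$ that begin with $j_1,\dots,j_{l-1}$, let $\pi_l(W)$ be the fraction whose next element is $j_l$. Then $\prod_l\pi_l(W)=1/N$.

Fix $I\subseteq[t]$ and a set $T$ of $|I|$ coordinates. We claim that

$$\sum_{W:\ \{j_l:\,l\in I\}=T}\ \prod_{l\notin I}\pi_l(W)\le1.\tag{8}$$

To see this, generate a sequence from left to right. At positions in $I$, copy the elements of $T$ in increasing order. At other positions, draw the next element according to the fractions above. Abort if the prefix extends to no quorum of size $t$. The summands in (8) are the probabilities of distinct outcomes, which proves the claim.

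Multiply (8) by $r^{-|T|-|I|}$, and sum over near $i$, over $T\subseteq D_i$, and over $I$ with $|I|=|T|$. Since $|D_i|\le2s$ and $t\le s$, we obtain

$$\frac1N\sum_W\ \sum_{i\text{ near}}\ \prod_{l:\,j_l\in D_i}\Big(1+\frac1{r^2\pi_l(W)}\Big)\le m\Big(1+\frac1r\Big)^{3s}\le me^{3s/r}.$$

For each $W$, apply (2) with the weights $u_{j_l}=\log\big(1+1/(r^2\pi_l(W))\big)$. Their total is at least $\log(Nr^{-2t})$. So one term of the inner sum is at least $(Nr^{-2t})^{1/r}$. Hence $(Nr^{-2t})^{1/r}\le me^{3s/r}$, which gives the bound. ∎

*Proof of Proposition 1.* There are $m$ anchors and $s+1\le2^s$ possible sizes. Each repair tree has at most $w^s$ leaves. Lemma 4 and $2e^3<41$ give the first bound. The second follows from $r=O(\tau\log\tau)$ and $s\le2r\log_2(2m)$.

The empty set is a quorum, and subsets of quorums are quorums. We can therefore list all quorums by size, extending each one by a single coordinate. Only the at most $2sm$ coordinates of near sets $D_i$ need to be tried. Testing Definition 1 is a linear program with at most $m$ variables. Each node of a repair tree requires one pass through the constraints. ∎

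## C BAYES PREDICTIONS

*Proof of Theorem 1.* Let $h=\mathbb E_P\psi(z)$, let $y^*$ maximize $h$ over $\mathcal Y$, and write $g=P_Zh=\sum_i\alpha_i\psi(z_i)$.

**Choice of the anchor.** Each landmark satisfies $|g(z_i)|\le h_{\max}+\|g-h\|\le2h_{\max}$. Lemma 1 and (7) give

$$\|\alpha\|_1a^s\le\kappa h_{\max}/16.\tag{9}$$

Since $g(y^*)\ge h_{\max}/2$, some landmark $o$ has $k(y^*,o)>a^s$. Translate so that $o=\emptyset$, and write $S$ for $y^*$. Then $|S|<s$. Define the distribution $Q(z)=P(z)k(S,z)/h_{\max}$ and the set

$$W=\{j\in S:\ Q(j\in z)\ge1/2\}.$$

**$S$ is a minimal repair of $W$.** Let $W\subseteq U\subsetneq S$. Then

$$\mathbb E_Q[d(U,z)-d(S,z)]=\sum_{j\in S\setminus U}\big(2Q(j\in z)-1\big)<0.$$

Jensen's inequality gives $h(U)/h_{\max}=\mathbb E_Q\,a^{d(U,z)-d(S,z)}>1$. Hence $U\notin\mathcal Y$.

**$W$ is a quorum.** We may assume $W\ne\emptyset$. Let $u\in\mathbb R_+^W$ have $u(W)=1$. Apply Lemma 2 with the singletons of $W$ as blocks and $\mathcal G=\{T:u(T)\ge1/r\}$.

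For $z\sim Q$, each $j\in W$ lies in $\mathbf T_z$ with probability at least $(1-a^2)/2\ge\kappa/2$. Since $0\le u(\mathbf T_z)\le1$,

$$\langle\phi,h\rangle=h_{\max}\Pr\big(u(\mathbf T_z)\ge1/r\big)\ge h_{\max}\Big(\mathbb E\,u(\mathbf T_z)-\frac1r\Big)\ge\frac\kappa4h_{\max}.$$

As $\|\phi\|\le1$, it follows that

$$\sum_i\alpha_i\phi(z_i)=\langle\phi,g\rangle\ge\frac\kappa8h_{\max}.$$

The values $\phi(z_i)$ are nonnegative, so (9) forces $\phi(z_i)>a^s$ for some $i$. Lemma 2 has two consequences for this index. First, $k(S,z_i)>a^s$, so $|z_i|<2s$ and $i$ is near. Second, some $T\subseteq z_i\cap W$ has $u(T)\ge1/r$. This is (2), and Lemma 3 gives $S\in\mathcal Y_c$.

**The risk bound.** If the hypothesis on $h$ fails, then $h_{\max}<(8/\kappa)\|(I-P_Z)h\|$. So every mean embedding satisfies

$$h_{\max}-\max_{\mathcal Y_c}h\le\frac8\kappa\|(I-P_Z)h\|.$$

Apply this to $h^*_x$, and use (1) and $\|(I-P_Z)h^*_x\|\le\mathbb E[\|(I-P_Z)\psi(y)\|\mid x]$. This proves (4). ∎

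*Proof of Remark 1.* If $P$ is supported on the landmarks, then $h_{\max}\ge1/m$. The landmarks at distance at least $s$ from $y^*$ therefore have $Q$-mass at most $ma^s\le1/4$. Take any other landmark as the anchor and define $W$ as above. Conditioning $Q$ on $d(y^*,z)<s$ gives a distribution on near indices that covers each $j\in W$ with probability at least $1/4$. So $W$ is a quorum, and the repair argument is unchanged. ∎

## D EXACT PRE-IMAGES

*Proof of Theorem 2.* Let $y^*$ maximize $|g|$ over $\mathcal Y$. By Lemma 1 the maximum is positive, so we can rescale to $g(y^*)=1$. Then $\|\alpha\|_1\le A$. By (7), some landmark lies at distance less than $s$ from $y^*$. Take it as the anchor $\emptyset$, and write $S$ for $y^*$. We may assume $S\neq\emptyset$.

**Blocks.** For distinct $j,j'\in S$, draw an arc $j\to j'$ if some constraint forbids the pattern $(y_j,y_{j'})=(1,0)$. Both $\emptyset$ and $S$ are feasible. A subset of $S$ can therefore violate a constraint only by containing exactly one of two constrained coordinates of $S$. So $U\subseteq S$ is feasible exactly when no arc leaves $U$.

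Let $B_1,\dots,B_t$ be the strongly connected components with no incoming arc, and let $W$ contain one element of each. We use three facts.

1. Removing any union of blocks from $S$ leaves a feasible set.
2. Every landmark contains or misses each block, because it obeys the implications.
3. The only feasible $U$ with $W\subseteq U\subseteq S$ is $S$, because every vertex is reachable from $W$.

By fact 3 and Lemma 3, it remains to show that $W$ is a quorum.

**Dense subsets.** Given $u\in\mathbb R_+^W$, number the blocks so that the weights of their representatives satisfy $u_1\ge\dots\ge u_t$, and set $u_{t+1}=0$. Call $T\subseteq[t]$ *dense* if $|T\cap[l]|\ge l/r$ for all $l\le t$. A dense set satisfies

$$u(T)=\sum_l(u_l-u_{l+1})|T\cap[l]|\ge u(W)/r.\tag{10}$$

Let $\phi$ be the sum of $\phi_T$ over dense $T$.

**The other subsets contribute little.** For a set $T$ that is not dense, stop the walk $l\mapsto r|T\cap[l]|-l$ when it first becomes negative. Its value is then $-1$. Let $\omega$ be the indicator word of $T$ up to that time, with $n_1$ ones and $n_0$ zeros. Then $(r-1)n_1-n_0=-1$, and the words $\omega$ form a prefix-free set.

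Sum $\phi_T$ over all $T$ with prefix $\omega$. The result has the factor $\xi_l$ at the ones of $\omega$, the factor $a_lf_l^0$ at its zeros, and the factor $f_l^1$ on all later blocks. Expand each $\xi_l=f^1_l-a_lf^0_l$. By fact 1, we obtain a combination of features of feasible outputs. Its coefficients have absolute sum at most $2^{n_1}(1-\kappa)^{n_0}$.

Put $v=1-\kappa/2$. Since $|g|\le1$ on $\mathcal Y$,

$$|\langle g,\psi(S)-\phi\rangle|\le\sum_\omega2^{n_1}(1-\kappa)^{n_0}=v\sum_\omega(2v^{r-1})^{n_1}\Big(\frac{1-\kappa}v\Big)^{n_0}.$$

By (7), $2v^{r-1}+(1-\kappa)/v\le1$. The last sum is thus at most the total probability of a prefix-free set under independent coin tosses, which is at most $1$.

**Conclusion.** We have shown that $\sum_i\alpha_i\phi(z_i)\ge1-v=\kappa/2>Aa^s$. By fact 2, Lemma 2 applies to every landmark. So the values $\phi(z_i)$ are nonnegative, and one of them exceeds $a^s$. That index is near, and $z_i$ contains the blocks of some dense $T$. Inequality (10) gives (2).

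The statement on vertices follows because every vertex of the polytope is exposed by some nonzero $g\in\mathcal H_Z$. ∎

## E LOWER BOUNDS

Put $b=a^2=e^{-1/\sigma^2}$ and $\bar b=b+(1-b)/w\ge b$. On $\mathcal Y_{\ell,w}$, the kernel equals $b$ raised to the number of differing letters. In this appendix, $y_j$ denotes the $j$-th letter.

*Proof of Theorem 3.* The uniform distribution on words with letter $c$ at position $j$ has mean embedding

$$h_{j,c}(y)=\bar b^{\,\ell-1}\big(b+(1-b)\mathbf 1\{y_j=c\}\big).$$

For a word $y'$, the average $\ell^{-1}\sum_jh_{j,y'_j}$ is maximized at $y'$, with margin at least $\Delta=\kappa b^\ell/\ell$.

An average of $M$ independent features has mean squared error at most $1/M$. With $M=\lceil16/\Delta^2\rceil$, each $h_{j,c}$ is therefore within $\Delta/4$ of some average $\hat h_{j,c}$ of $M$ features. Take all the points used as landmarks. There are at most $\ell wM\le17\ell w/\Delta^2=m_\ell$ of them. The mean embedding $\ell^{-1}\sum_j\hat h_{j,y'_j}$ is maximized at $y'$, with margin at least $\Delta/2>m_\ell^{-1/2}$. ∎

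*Proof of Theorem 4.* Take a 3-CNF formula with $N$ variables and $M=O(N^3)$ clauses. Let each letter encode $\lfloor\log_2w\rfloor$ variables through a surjection. We need $\ell=\lceil N/\lfloor\log_2w\rfloor\rceil$ letters, and $w^\ell\le w\,4^N$. Let $F(y)$ be the fraction of satisfied clauses. It is an average of $\{0,1\}$-valued functions of at most three letters.

Let $\mathsf E$ average over one letter, and put $\vartheta=(1-b)/(w\bar b)\in(0,1)$. For a uniform word $z$ and any function $G$,

$$\mathbb E[k(y,z)G(z)]=\bar b^{\,\ell}(\mathsf TG)(y),\qquad\mathsf T=\big(\vartheta I+(1-\vartheta)\mathsf E\big)^{\otimes\ell}.$$

Each factor of $\mathsf T$ has inverse $\vartheta^{-1}(I-(1-\vartheta)\mathsf E)$. This inverse has norm at most $2/\vartheta$ for the supremum norm, and it fixes functions that ignore the letter. So $\mathsf T^{-1}F$ is computable in polynomial time and is bounded by $(2/\vartheta)^3$ in absolute value.

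Set $\beta=(\vartheta/2)^3/2$, and let $P(z)$ be proportional to $1+\beta(\mathsf T^{-1}F)(z)\in[1/2,3/2]$. Rejection sampling draws from $P$ in expected polynomial time. Its mean embedding is

$$h(y)=\bar b^{\,\ell}\,(1+\beta F(y))/\Gamma,\qquad\text{for some }\Gamma\in[1/2,3/2].$$

Put $\varepsilon=\beta b^\ell/M$. If the formula is satisfiable, then by (1) every word that violates a clause has excess risk at least $4\varepsilon/3$. A learner with accuracy $\varepsilon$ therefore finds a satisfying assignment with probability $2/3$, and we can verify it.

Since $\sigma$ and $w$ are fixed, the expected total time is

$$\mathrm{poly}(N)\,\varepsilon^{-c\sigma^2\log w}=\mathrm{poly}(N)\,w^{c\ell}\le\mathrm{poly}(N)\,4^{cN}.$$

Truncating long runs and repeating gives a bounded-error algorithm. This contradicts the hypothesis when $2c\le c_0$. ∎

## F CONTRIBUTIONS AND PREVIOUS WORKS

The estimator SISOKR and the bound (5) are due to El Ahmad et al. (2024a). The comparison argument for exact decoding is that of Ciliberto et al. (2020).

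The closest maximization result that we know comes from quantum learning. Our features are product states, and Bakshi et al. (2024, Theorem 1.4) find an $\varepsilon$-optimal member of such a family in time $L^{O(\kappa^{-1}\log(1/\varepsilon))}$. Chen et al. (2024) obtain a similar bound. Their input is an arbitrary quantum state, which is more general than a kernel expansion. Their search is quasi-polynomial at inverse-polynomial accuracy, depends on the state, and handles no constraints. Lee et al. (2021) and Luo et al. (2023) give quasi-polynomial algorithms for approximate modes of nonnegative mixtures in Euclidean space.

Several ingredients are adapted from earlier work.

1. Marx (2008) locates a consensus string by guessing a nearby input string and enumerating the sets of changed positions that have a small fractional cover. Quorums follow this idea. His cover number grows logarithmically with the distance, which would give $m^{O(\log\log m)}$ candidates here. Our polynomial bound rests on a constant cover number.
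2. Lemma 4 is a weighted form of the entropy arguments of Shearer (Chung et al., 1986) and Friedgut and Kahn (1998), arranged to avoid a factor $s^s$.
3. Repair is the bounded search used for satisfiability in a Hamming ball (Dantsin et al., 2002). The Jensen step in Appendix C is the EM inequality (Dempster et al., 1977).
4. Lemma 1 is related to the dimension-free bounds for sparse functions in population recovery (Wigderson and Yehudayoff, 2016; De et al., 2016).
5. Grouping Boolean variables into letters is a standard device for lower bounds (Traxler, 2008).

To our knowledge, the new elements are the polynomial candidate sets of Theorems 1 and 2, the arguments that derive a constant fractional cover from a signed expansion, and the nearly matching lower bounds.
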